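# Sharp oracle complexities of a stochastic augmented Lagrangian method for nonsmooth manifold optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the oracle complexity of **StoManIAL**, the stochastic manifold augmented Lagrangian method of Deng, Hu, Wu and Wen. The bound $\tilde{\mathcal O}(\epsilon^{-3.5})$ claimed for it is false. With the prescribed recursive momentum subroutine, the worst-case complexity is $\Theta(\epsilon^{-5.25})$ for the proposed fixed-length schedule and $\Theta(\epsilon^{-4.5})$ for the best schedule with geometrically growing penalties. Retuning the free parameter of the subroutine in every outer iteration gives $\tilde\Theta(\epsilon^{-4})$. Making the momentum constant independent of the penalty, with one initial minibatch per subproblem, gives $\Theta(\epsilon^{-3})$.

The lower bounds are specific to this family of methods. They assume geometrically growing penalties, allow arbitrary multiplier updates, and hold on a twelve-dimensional torus with bounded noise. Up to logarithmic factors, one problem and one starting point serve for all small $\epsilon$. The upper bounds assume bounded multipliers, bounded sample gradients and a nonexpansive vector transport.

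## 1. Introduction

We consider the stochastic composite problem
$$
\min_{x\in\mathcal M}\ f(x)+h(\mathcal Ax),\qquad f(x)=\mathbb E_\xi[f(x,\xi)],\tag{1.1}
$$
where $\mathcal M$ is a compact submanifold of a Euclidean space, each $f(\cdot,\xi)$ has a Lipschitz gradient, $\mathcal A$ is linear, and $h$ is convex and $\ell_h$-Lipschitz.

Deng, Hu, Wu and Wen [5] proposed StoManIAL for (1.1). It increases a penalty parameter geometrically and solves each augmented Lagrangian subproblem by RStorm, a Riemannian version of the recursive momentum method of [4]. Their main stochastic theorem states that $\tilde{\mathcal O}(\epsilon^{-3.5})$ oracle calls give an $\epsilon$-KKT point, improving on the $\mathcal O(\epsilon^{-4})$ benchmark of the subgradient method [11]. Other methods have since reached $\mathcal O(\epsilon^{-3})$ [6]. This leads to the following question:

*What is the true complexity of StoManIAL, and how far can it be lowered by changing its penalties, multipliers and step sizes?*

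Our contributions are as follows.

- **A counterexample.** We construct one instance of (1.1), with one starting point, on which the $\tilde{\mathcal O}(\epsilon^{-3.5})$ bound fails for both options of StoManIAL. The correct exponent is $21/4$ for Option II and at best $9/2$ for Option I (Theorems 4.4 and 5.3).
- **A barrier at $\epsilon^{-4}$.** For geometrically growing penalties, no choice of inner lengths, multiplier updates or the free parameter of RStorm gives a complexity below $\epsilon^{-4}$. RStorm ties its momentum constant to the square of the penalty. We show that the momentum then acts only on a length scale of order $\epsilon$, and that the iterates diffuse like those of the plain stochastic gradient method (Lemma 4.3).
- **Matching upper bounds.** Each lower bound is attained, up to a logarithmic factor in one case. A small change to RStorm gives $\mathcal O(\epsilon^{-3})$, which is the best possible in the class of Definition 2.1.

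The gap in [5] is in the last display of its Appendix B. There, $\sqrt{2M}(2T\delta^2)^{1/6}T^{-1/2}$ is replaced by a multiple of $T^{-1/3}$ that does not contain $M$. But $M$ grows linearly with the penalty. Our lower bounds show that a different analysis cannot close this gap.

### 1.1. Related works

Riemannian stochastic smoothing solves (1.1) with $\mathcal O(\epsilon^{-5})$ samples [12]. Deng, Peng and Wu [6] obtain $\mathcal O(\epsilon^{-3})$ with a single-loop method and quote the exponent $3.5$ as the previous record. Further stochastic methods appear in [10, 16]. Thus the rate $\epsilon^{-3}$ is not new in itself. For deterministic problems, Xu et al. [15] replace the damped multiplier update of [5] by the classical one. Our lower bounds cover both updates. They do not cover fixed-penalty methods such as [13].

Arjevani et al. [1] prove an $\Omega(\epsilon^{-3})$ bound for all algorithms under mean-squared smoothness, in a dimension that grows with $1/\epsilon$. In view of [6], a bound valid for all algorithms cannot yield a larger exponent here. The closest results to ours are algorithm-specific: the slow examples for steepest descent of Cartis, Gould and Toint [3], and the $\Omega(\epsilon^{-4})$ bounds for the stochastic gradient method of Drori and Shamir [7]. Both concern smooth Euclidean problems. We must also deal with variance reduction, penalties and multipliers, on a fixed compact manifold.

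We borrow three ideas. The slow path is a smoothed version of Assouad's snowflake embedding [2]. A function is built along it as in Whitney's example [14]. Lemma 4.3 uses a shifted sequence of the kind common in analyses of heavy-ball momentum [8].

**Table 1.** Oracle complexity of StoManIAL with geometrically growing penalties. The number $b$ is the free parameter in (2.5).

| Setting | Claimed in [5] | Lower bound | Upper bound |
|---|---|---|---|
| Option II, fixed $b$ | $\tilde{\mathcal O}(\epsilon^{-3.5})$ | $\Omega(\epsilon^{-5.25})$ | $\mathcal O(\epsilon^{-5.25})$ |
| Best schedule, fixed $b$ (includes Option I) | $\tilde{\mathcal O}(\epsilon^{-3.5})$ | $\Omega(\epsilon^{-4.5})$ | $\mathcal O(\epsilon^{-4.5})$ |
| Best schedule, best $b=b_k$ | – | $\Omega(\epsilon^{-4})$ | $\tilde{\mathcal O}(\epsilon^{-4})$ |
| Best method in Definition 2.1 | – | $\Omega(\epsilon^{-3})$ | $\mathcal O(\epsilon^{-3})$ |

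### 1.2. Notation

We write $\operatorname{grad}$ for the Riemannian gradient, $\mathcal P_{T_x\mathcal M}$ for the tangent projection, $\mathcal R$ for a retraction and $\mathcal T$ for a vector transport. The projection onto $[-1,1]$ is $\operatorname{clip}$. The letter $C$ denotes a positive constant that may change from line to line, and $\asymp$ means equality up to constant factors.

## 2. Preliminaries

### 2.1. Stationary points

As in [5], a point $x\in\mathcal M$ is *$\epsilon$-stationary* if there are $y,z$ with
$$
\|\mathcal P_{T_x\mathcal M}(\nabla f(x)-\mathcal A^*z)\|\le\epsilon,\qquad \operatorname{dist}(-z,\partial h(y))\le\epsilon,\qquad \|\mathcal Ax-y\|\le\epsilon .\tag{2.1}
$$
Let $\operatorname{res}(x)$ be the infimum of such $\epsilon$. The stochastic definition in [5] takes the expected norm with a sample gradient in the first condition. By Jensen's inequality it implies (2.1), so our lower bounds apply to it too.

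### 2.2. The methods

Outer iteration $k$ has a penalty $\sigma_k$, a multiplier $z^k$, and the objective $\psi_k=\mathbb E_\xi\,\psi_k(\cdot,\xi)$, where
$$
\psi_k(x,\xi)=f(x,\xi)+\min_y\Big\{h(y)-\langle z^k,\mathcal Ax-y\rangle+\frac{\sigma_k}{2}\|\mathcal Ax-y\|^2\Big\}.\tag{2.2}
$$
From $x_1=x^k$ and $d_1=\operatorname{grad}\psi_k(x_1,\xi_1)$, it performs $T_k$ inner steps with independent samples:
$$
\begin{aligned}
x_{t+1}&=\mathcal R_{x_t}(-\eta_td_t),\\
d_{t+1}&=\operatorname{grad}\psi_k(x_{t+1},\xi_{t+1})+(1-a_{t+1})\mathcal T_{x_t}^{x_{t+1}}\big(d_t-\operatorname{grad}\psi_k(x_t,\xi_{t+1})\big).
\end{aligned}\tag{2.3}
$$
This is the recursion analyzed in the appendix of [5]. The algorithm box there prints the opposite sign for $d_1$ and the sample $\xi_t$ in the last gradient, which we treat as misprints.

Put $G_t=\|\operatorname{grad}\psi_k(x_t,\xi_t)\|$. RStorm uses
$$
\eta_t=\kappa\Big(w+\sum_{i=1}^tG_i^2\Big)^{-1/3},\qquad a_{t+1}=c\,\eta_t^2,\tag{2.4}
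$$
$$
\kappa=\frac{bG^{2/3}}{L},\qquad c=10L^2+\frac{G^2}{7L\kappa^3},\qquad w=\max\Big\{(4L\kappa)^3,\ 2G^2,\ \Big(\frac{c\kappa}{4L}\Big)^3\Big\}.\tag{2.5}
$$
Here $b>0$ is free, $G$ bounds all sample gradients, and $L=L_k\asymp\sigma_k$ is the smoothness constant of $\psi_k$. When $\|\mathcal A\|=1$, the formula in [5] gives $L_k\ge\sigma_k$. The next point $x^{k+1}$ is drawn uniformly from $x_1,\dots,x_{T_k}$.

Option I takes $\sigma_k=q^k$ for some $q>1$, with $T_k$ large enough for a prescribed accuracy. Option II takes $T_k=2^k$ and, as in the proofs of [5], $\sigma_k=2^{2k/7}$.

Our instances have $\|\mathcal A\|=1$, and we study them for a larger class of methods.

**Definition 2.1.** A method based on (2.2)–(2.3) is *admissible* if the following hold.

1. The numbers $T_k$ and $\sigma_k$ are deterministic, $\sigma_0\ge1$, and $\sigma_{k+1}\ge q\sigma_k$ for a fixed $q>1$.
2. We have $0<\eta_t\le1/(\sigma_k+3)$ and $a_{t+1}\in[0,1]$. Both may depend on the history up to $\xi_t$. The vector $d_1$ may be a minibatch average.
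3. The point $x^{k+1}$ is one of the inner iterates, and $z^{k+1}$ is an arbitrary function of the history.

It is *penalty-coupled* if, in addition, each outer iteration has a constant $c$ with
$$
a_{t+1}=c\eta_t^2,\qquad c\eta_1\ge\sigma_k,\qquad 1\le\frac{\eta_t}{\eta_{t+1}}\le1+\frac7{12}a_{t+1}.\tag{2.6}
$$
Since $\eta_1\le1/\sigma_k$, this forces $c\ge\sigma_k^2$.

**Lemma 2.2.** *Suppose that (2.4) is used with*
$$
w\ge2G^2,\qquad \eta_0:=\kappa w^{-1/3}\le\frac1{4L},\qquad c\eta_0^2\le1,\qquad c\ge\frac{G^2}{7L\kappa^3}.\tag{2.7}
$$
*Then $1\le\eta_t/\eta_{t+1}\le\min\{(3/2)^{1/3},\,1+\frac7{12}c\eta_t^2\}$ for all $t\ge0$. For every $b>0$, the choice (2.5) satisfies (2.7) and $c\eta_1\ge L$.*

*Proof.* We have $(\eta_t/\eta_{t+1})^3=1+G_{t+1}^2\eta_t^3/\kappa^3$. The last term is at most $G^2/w\le\frac12$. It is also at most $7Lc\eta_t^3\le\frac74c\eta_t^2$. This proves the first claim.

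Under (2.5),
$$
c=L^2\Big(10+\frac1{7b^3}\Big),\qquad \eta_0=\min\Big\{\frac1{4L},\ \frac{b}{2^{1/3}L},\ \frac{4L}c\Big\},
$$
which gives (2.7). Since $10b+1/(7b^2)\ge4$, we get $c\eta_0\ge\frac52L$, and hence $c\eta_1\ge L$. ∎

Thus StoManIAL is admissible and penalty-coupled when $\|\mathcal A\|=1$, even if $b$ changes with $k$.

### 2.3. An extension theorem

**Proposition 2.3** (Whitney–Glaeser extension theorem [9]). *Let $E\subset\mathbb R^n$, $g:E\to\mathbb R$ and $\mathbf g:E\to\mathbb R^n$. Suppose that, for all $x,x'\in E$,*
$$
|g(x')-g(x)-\langle\mathbf g(x),x'-x\rangle|\le M\|x-x'\|^2,\qquad\|\mathbf g(x)-\mathbf g(x')\|\le M\|x-x'\|.
$$
*Then $g$ extends to a differentiable function on $\mathbb R^n$ whose gradient equals $\mathbf g$ on $E$ and is $C_nM$-Lipschitz, where $C_n$ depends only on $n$.*

## 3. The hard instance

The instance has three blocks of variables, $u\in\mathbb R^6$, $p\in\mathbb R^5$ and $v\in\mathbb R$. The block $u$ moves down a long valley interrupted by flat terraces. A terrace acquires a slope only while $p$ and $v$ are both very small. The noise acts on $p$, so keeping $p$ small requires short steps. The nonsmooth term acts on $v$, and its correct multiplier changes along the valley, so keeping $v$ small requires a large penalty.

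All constants in this section are absolute.

### 3.1. A long curve in a bounded set

Fix integers $n_j\ge16$, $j\ge3$, with $\sum_jn_j4^{-j}\le2$. Put
$$
\lambda_j=2^{-j},\qquad s_3=0,\qquad s_{j+1}=s_j+n_j\lambda_j^2 .
$$
We call $I_j=[s_j,s_{j+1})$ the $j$-th *stretch*, and set $\lambda(s)=\lambda_j$ on it. It consists of $n_j$ *cells* of length $\lambda_j^2$. The middle third of each cell is a *terrace*.

Let $A:\mathbb R\to[0,1]$ be smooth, with $A=0$ on $(-\infty,0]$ and $A=1$ on $[1,\infty)$. Set $A_i\equiv1$ for $i\le2$ and $A_i(s)=A(4^i(s-s_i))$ for $i\ge3$. With $\mathbf e_0,\mathbf e_1,\mathbf e_2$ the standard basis of $\mathbb C^3=\mathbb R^6$, define
$$
\gamma(s)=\sum_{i\ge0}2^{-i}A_i(s)\exp(\mathrm i\,4^is)\,\mathbf e_{i\bmod3},\qquad s\in\bigcup_jI_j .
$$
On $I_j$ we have $A_i=1$ for $i<j$ and $A_i=0$ for $i>j$.

**Lemma 3.1.** *For all $s,s'$ and $r=1,2,3$,*
$$
\|\gamma^{(r)}(s)\|\le C\lambda(s)^{1-2r},\qquad\|\gamma(s)-\gamma(s')\|\ge\frac18\min\Big\{|s-s'|^{1/2},\frac{|s-s'|}{\lambda(s)}\Big\}.\tag{3.1}
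$$
*In particular, $\|\gamma'(s)\|\asymp1/\lambda(s)$.*

*Proof.* On $I_j$, the $r$-th derivative has norm at most $C\sum_{i\le j}2^{-i}4^{ir}$. This is the first bound.

Let $s\in I_j$ and $s'=s+\delta$ with $0<\delta<2$. Let $i$ be the largest integer in $[0,j-1]$ with $\vartheta:=4^i\delta<4$. Consider coordinate $i\bmod3$ of $\gamma(s')-\gamma(s)$.

- The term with index $i$ has modulus $2^{-i}\cdot2\sin(\vartheta/2)$.
- The terms $i-3,i-6,\dots$ contribute at most $2^{-i}\vartheta/7$.
- The terms $i+3,i+6,\dots$ contribute at most $2^{-i}\cdot2/7$.

Suppose that $\vartheta\ge1$. The function $2\sin(\vartheta/2)-(\vartheta+2)/7$ is concave on $[1,4]$ and exceeds $\frac12$ at both ends. So the distance is at least $2^{-i-1}\ge\sqrt\delta/4$.

Suppose that $\vartheta<1$. Then $i=j-1$ and $\delta<4^{1-j}\le|I_{j+1}|$, so $s'<s_{j+2}$. The terms $i+3,i+6,\dots$ therefore vanish at both points. The distance is at least $0.8\cdot2^{-i}\vartheta=0.4\,\delta/\lambda_j$. In this case $\lambda(s')\ge\lambda_j/2$, so (3.1) also holds with $s$ and $s'$ interchanged. ∎

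For $s\ge s_4$, let $B_s$ be the open ball with center $\gamma(s)$ and radius $4\rho\lambda(s)$.

**Lemma 3.2.** *If $\rho>0$ is a small enough constant, every $u\in B_s$ has a unique nearest point $\gamma(\tau(u))$ on the curve. The functions $\tau$ and $\nu(u)=u-\gamma(\tau(u))$ are smooth on $B_s$. With $\lambda=\lambda(s)$,*
$$
\nabla\tau(u)=\frac{\gamma'(\tau(u))}{J(u)},\quad J(u)\asymp\lambda^{-2},\quad\|\nabla^2\tau(u)\|\le C,\quad\tfrac12\le\langle\nabla\tau(u),\gamma'(s)\rangle\le2 .\tag{3.2}
$$
*The function $D=\frac12\|\nu\|^2$ satisfies $\nabla D=\nu$ and $\|\nabla^2D\|\le C$. If $u-\gamma(s)\perp\gamma'(s)$, then $\tau(u)=s$.*

*Proof.* Any $\gamma(s')$ at least as close to $u$ as $\gamma(s)$ lies within $8\rho\lambda$ of $\gamma(s)$. By (3.1), $|s'-s|\le64\rho\lambda^2$ for small $\rho$.

On twice this interval, $\|u-\gamma(s')\|\le C\rho\lambda$ and $\|\gamma'(s')-\gamma'(s)\|\le C\rho/\lambda$. The second derivative of $s'\mapsto\frac12\|u-\gamma(s')\|^2$ is therefore
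$$
\|\gamma'(s')\|^2-\langle u-\gamma(s'),\gamma''(s')\rangle=(1+\mathcal O(\rho))\|\gamma'(s)\|^2>0 .
$$
This gives uniqueness and the last assertion.

Let $J(u)$ be this second derivative at $s'=\tau(u)$. The implicit function theorem, applied to $\langle u-\gamma(\tau),\gamma'(\tau)\rangle=0$, gives the formula for $\nabla\tau$. Thus $\|\nabla\tau\|\asymp\lambda$. By (3.1), $\|\nabla J\|\le C\lambda^{-3}$, and (3.2) follows. Finally, $\nabla D=\nu$ because $\nu\perp\gamma'(\tau)$, and $\nabla^2D=I-\gamma'(\tau)\nabla\tau^\top$ is bounded. ∎

Fix such a $\rho\le1$. Let $\varrho$ be the piecewise linear function with $\varrho(s_j)=\rho\lambda_j$. Then $\rho\lambda/2\le\varrho\le\rho\lambda$ and $|\varrho'|\le\rho/\lambda$. The *valley* is
$$
\mathcal U=\{\gamma(s)+\nu:\ s\ge s_4,\ \nu\perp\gamma'(s),\ \|\nu\|\le\varrho(s)\}\subset[-2,2]^6 .
$$

### 3.2. The objective function

Let $\omega$ be a smooth $1$-periodic function that vanishes near the integers and satisfies $\omega'\le1$, with equality on $[\frac13,\frac23]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[4,\infty)$. Define the *gate*
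$$
\theta_j(p,v)=\chi\big((\|p\|^2+v^2)/\lambda_j^2\big).
$$
For $\tau=\tau(u)\in I_j$, put
$$
S(u,p,v)=\tau-\big(1-\theta_j(p,v)\big)\,\lambda_j^2\,\omega\big((\tau-s_j)/\lambda_j^2\big).
$$
This is smooth across the ends of the stretches, since $\omega$ vanishes near them.

**Lemma 3.3.** *The functions $D$ and $S$ extend from $\mathcal U\times\mathbb R^6$ to $\mathbb R^{12}$ with $C$-Lipschitz gradients. The extensions keep the same gradients on $\mathcal U\times\mathbb R^6$.*

*Proof.* By Lemma 3.2, on $B_s\times\mathbb R^6$ both functions have Hessians bounded by $C$ and gradients bounded by $C\lambda(s)$. Also $|D|+|S-\tau|\le C\lambda(s)^2$.

Take two points with first blocks $u,u'\in\mathcal U$ and $s=\tau(u)\le s'=\tau(u')$. Put $\lambda=\lambda(s)\ge\lambda(s')$. If $\|u-u'\|\le\rho\lambda$, both points lie in the convex set $B_s\times\mathbb R^6$. The hypotheses of Proposition 2.3 then follow from the Hessian bound.

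Otherwise $\lambda\le C\|u-u'\|$ and $\|\gamma(s)-\gamma(s')\|\le3\|u-u'\|$. By (3.1),
$$
s'-s\le\lambda^2+64\|\gamma(s)-\gamma(s')\|^2\le C\|u-u'\|^2 .
$$
So the function values differ by at most $C\|u-u'\|^2$, and both gradients have norm at most $C\|u-u'\|$. The hypotheses hold in this case too. ∎

Let $\mathcal M\subset\mathbb R^{24}$ be the product of twelve unit circles, with angles $(u,p,v)$. Let $\mathcal R$ be the exponential map, which adds angles. Let $\mathcal T$ be its differential, which is the identity in these coordinates.

Set $\mathcal Ax=\sin v$, which is one of the ambient coordinates, and $h=|\cdot|$. Let $\xi$ be uniform on the ten signed coordinate vectors of $\mathbb R^5$. For a small constant $\alpha>0$, define
$$
f(x,\xi)=D(u)-\alpha(2+v)S(u,p,v)+\tfrac12\|p\|^2+v^2+\langle\xi,p\rangle\tag{3.3}
$$
for angles in $[-\frac52,\frac52]^{12}$, using the extensions from Lemma 3.3.

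Multiplying by fixed smooth cutoffs in the angles and the radii extends (3.3) to $\mathbb R^{24}$. The sample gradients are then bounded and Lipschitz with absolute constants, and the assumptions of [5] hold. The starting point is $x^0=(\gamma(s_4),0,0)$.

We work in the set
$$
\mathcal X=\mathcal U\times\{\|p\|\le2\}\times[-1,1].
$$
Let $x\in\mathcal X$ have $\tau\in I_j$. For small $\alpha$, differentiating (3.3) gives
$$
\nabla_uf=\nu-\alpha(2+v)\,\varsigma\,\nabla\tau,\qquad\nabla_pf=\mu\,p,\qquad\partial_vf=2v-\alpha\tau+\iota.\tag{3.4}
$$
Here $\mu\in[\frac12,\frac32]$, $|\iota|\le\lambda_j$, and $\varsigma=1-(1-\theta_j)\omega'\in[0,C]$. We have $\varsigma=\theta_j$ on a terrace, and $\varsigma=1$ wherever $\theta_j=1$.

The penalty term in (2.2) changes only the last derivative:
$$
\partial_v\psi_k=g_k(v)-\alpha\tau+\iota,\qquad g_k(v)=2v+\cos v\cdot\operatorname{clip}(\sigma_k\sin v-z^k).\tag{3.5}
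$$
For every $z^k$, the slopes of $g_k$ lie in $[1,\sigma_k+3]$, and $g_k(-1)\le-1$, $g_k(1)\ge1$.

**Lemma 3.4.** *There is a constant $c_0>0$ such that $\operatorname{res}(x)\ge c_0\lambda(\tau(u))$ for all $x\in\mathcal X$.*

*Proof.* Let $\tau\in I_j$, and suppose that (2.1) holds with $\epsilon=c_0\lambda_j$. Note that $\lambda_j\le\frac1{16}$.

If $|\sin v|>\epsilon$, then $y$ has the sign of $v$, so $|z+\operatorname{sign}v|\le\epsilon$. By (3.4),
$$
|\partial_vf-z\cos v|\ge(1-\epsilon)\cos1-2\alpha-\lambda_j>\epsilon,
$$
which contradicts (2.1). Hence $|v|\le2\epsilon$.

The $p$-component of (2.1) gives $\|p\|\le2\epsilon$. For small $c_0$, it follows that $\theta_j=1$ and $\varsigma=1$. Since $\nu\perp\nabla\tau$, we get $\|\nabla_uf\|\ge\alpha\|\nabla\tau\|\ge\alpha\lambda_j/C$. This exceeds $\epsilon$ for small $c_0$. ∎

## 4. Lower bounds

### 4.1. Motion along the valley

Write $e_t=d_t-\operatorname{grad}\psi_k(x_t)$.

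**Lemma 4.1.** *Let $\alpha$ be a small enough constant. Then all iterates of an admissible method lie in $\mathcal X$. The error $e_t$ lies in the $p$-block and satisfies*
$$
\|e_t\|\le1,\qquad e_{t+1}=(1-a_{t+1})e_t+a_{t+1}\xi_{t+1}.\tag{4.1}
$$
*A step of size $\eta$ from a point with $\tau\in I_j$ leads to a point with*
$$
0\le\tau^+-\tau\le\lambda_j^2\min\{\eta\varsigma,\ 1/6\}.\tag{4.2}
$$

*Proof.* On $\mathcal X$, a sample gradient is the true gradient plus $(0,\xi,0)$. So (2.3) gives (4.1) as long as the iterates stay in $\mathcal X$. We check one step, using $\eta\le\frac14$.

For the $p$-block, $\|p^+\|\le(1-\eta/2)\|p\|+\eta\le2$.

For the $v$-block, the map $v\mapsto v-\eta g_k(v)$ is nondecreasing. It therefore sends $[-1,1]$ into $[-1+\eta,1-\eta]$. Since $|\alpha\tau-\iota|\le1$, we get $|v^+|\le1$.

For the $u$-block, (3.2) and (3.4) give
$$
u^+=\gamma(\tau)+(1-\eta)\nu+\delta\gamma'(\tau),\qquad0\le\delta\le C\alpha\eta\varsigma\lambda_j^2 .
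$$
The point $\gamma(\tau)+(1-\eta)\nu$ has parameter $\tau$. For small $\alpha$, the segment from it to $u^+$ lies in $B_\tau$. The last inequality of (3.2) then gives $0\le\tau^+-\tau\le2\delta$, which proves (4.2). Finally,
$$
\|\nu(u^+)\|\le\|u^+-\gamma(\tau+\delta)\|\le(1-\eta)\varrho(\tau)+C\alpha^2\eta\lambda_j,
$$
while $\varrho(\tau^+)\ge\varrho(\tau)-C\alpha\eta\lambda_j$. Since $\varrho(\tau)\ge\rho\lambda_j/2$, we have $u^+\in\mathcal U$ for small $\alpha$. ∎

Fix such an $\alpha$. Every iterate is reached from $x^0$ by a *path* of inner steps, each starting where the previous one ends. By (4.2), $\tau$ never decreases along a path. We measure its progress in $I_j$ in cells, that is, in units of $\lambda_j^2$.

**Lemma 4.2.** *Consider consecutive steps of a path that all start in $I_j$.*

*(a) They advance at most $2+6\sum_t\eta_t\theta_j(p_t,v_t)$ cells.*

*(b) If they belong to one outer iteration $k$, they advance at most $C_1\sigma_k/\lambda_j$ cells, whatever $z^k$ and $T_k$ are. Here $C_1\ge1$ is absolute.*

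*Proof.* (a) Suppose that the steps advance $m$ cells. The last one ends at most $\frac16$ of a cell beyond $I_j$, so they cross at least $m-2$ whole terraces.

The first iterate on such a terrace is within $\frac16$ of a cell of its left end. The steps that start on the terrace must therefore advance at least $\frac16$ of a cell. By (4.2), each of them advances at most $\eta_t\theta_j$ cells. Summing over the terraces proves (a).

(b) Write $\lambda=\lambda_j$. Split the steps into three consecutive groups, according to whether $\alpha\tau$ lies below, in, or above the interval
$$
[\,g_k(-2\lambda)-2\lambda,\ g_k(2\lambda)+2\lambda\,].
$$
This interval has length at most $4(\sigma_k+4)\lambda$. So the middle group advances at most $1+4(\sigma_k+4)/(\alpha\lambda)$ cells.

Consider the first group. If $v\ge-2\lambda$, then (3.5) gives $v^+\le v-\eta\lambda$. If $v<-2\lambda$, then $v^+<-2\lambda$, because $v\mapsto v-\eta g_k(v)$ is nondecreasing. Hence the steps that start with $|v|\le2\lambda$ have total size at most $5$. All other steps have $\theta_j=0$. By (a), this group advances at most $32$ cells. The third group is symmetric. ∎

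Part (b) explains why the multiplier rule does not matter. A fixed multiplier is accurate only on a short piece of the valley, of length proportional to the penalty.

### 4.2. The effect of the noise

The next lemma limits the time for which a penalty-coupled method can keep the gate open.

**Lemma 4.3.** *Consider the first $T\ge1$ steps of outer iteration $k$ of a penalty-coupled method. If $0<\sigma_*\le\sigma_k$, then*
$$
\mathbb E\sum_{t=1}^T\eta_t\,\mathbf 1\{\|p_t\|\le2/\sigma_*\}\le C\Big(\frac{T}{\sigma_*^2}+T^{1/3}\Big).
$$

*Proof.* Let $\mathbb E_t$ condition on the history up to $\xi_t$. If necessary, continue the recursion past the end of the outer iteration with a constant step size. Put
$$
a=a_{t+1},\qquad r_t=\frac{\eta_t}{\eta_{t+1}},\qquad m_t=\frac{e_t}{c\eta_t}.
$$
By (4.1) and (2.6),
$$
m_{t+1}=r_t\big((1-a)m_t+\eta_t\xi_{t+1}\big),\qquad1\le r_t\le\exp(7a/12),\qquad\|m_1\|\le1/\sigma_* .\tag{4.3}
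$$

*Step 1: $m_t$ is of order $1/\sigma_*$.* Let $m_t'$ solve the recursion in (4.3) with $m_1'=0$. Since $r_t(1-a)\le1$, we have $\|m_t-m_t'\|\le1/\sigma_*$. The noise is centered and has norm one, so
$$
\mathbb E_t\|(1-a)m_t'+\eta_t\xi_{t+1}\|^4\le(1-a)^4\|m_t'\|^4+6\eta_t^2\|m_t'\|^2+\eta_t^4 .
$$
Let $V_t=\|m_t'\|^4/a_{t+1}$. We have $a_{t+2}=a/r_t^2$ and $\eta_t^2=a/c$. Also $\exp(7a/2)(1-a)^4\le\exp(-a/2)\le1-a/3$. Therefore
$$
\mathbb E_tV_{t+1}\le V_t-\frac13\|m_t'\|^4+C\Big(\frac{\|m_t'\|^2}{c}+\frac1{c^2}\Big)\le V_t-\frac16\|m_t'\|^4+\frac C{c^2}.
$$
Summing, and using $V_1=0$ and $c\ge\sigma_*^2$, we obtain
$$
\mathbb E\sum_{t=1}^{T+1}\|m_t\|^4\le CT\sigma_*^{-4}.\tag{4.4}
$$

*Step 2: removing the momentum.* Put $Y_t=p_t-m_t$. We have $p_{t+1}=p_t-\eta_t(\mu_tp_t+e_t)$ and $\eta_te_t=am_t$. With (4.3), this gives
$$
Y_{t+1}=\tilde Y_{t+1}-(1-r_t^{-1})m_{t+1},\qquad\tilde Y_{t+1}:=Y_t-\eta_t(\mu_tp_t+\xi_{t+1}).\tag{4.5}
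$$
So $Y_t$ receives the full noise of a stochastic gradient step.

*Step 3: a bounded subharmonic test function.* Let $\Lambda=C_2/\sigma_*$, where $C_2\ge8$ is a large constant. Define
$$
\phi(Y)=-\frac{\Lambda^2}{R^2},\qquad R^2=\Lambda^2+\|Y\|^2 .
$$
Then $-1\le\phi\le0$, and $\|\nabla^i\phi\|\le C\Lambda^2/R^{2+i}$ for $i=1,2,3$. In dimension five,
$$
\operatorname{tr}\nabla^2\phi=\frac{10\Lambda^2}{R^4}-\frac{8\Lambda^2\|Y\|^2}{R^6}\ge\frac{2\Lambda^2}{R^4}.
$$

Evaluate $R$ at $Y_t$. The increment $\tilde Y_{t+1}-Y_t$ has norm at most $4\eta_t\le4R/C_2$. We use Taylor's formula with $\mathbb E\,\xi\xi^\top=I/5$. The term quadratic in $p_t$ is absorbed into the linear one, because $\eta_t\|p_t\|\le R$. This gives
$$
\mathbb E_t\phi(\tilde Y_{t+1})-\phi(Y_t)\ge\frac{\eta_t^2\Lambda^2}{5R^4}-C\frac{\eta_t\Lambda^2\|p_t\|}{R^3}-C\frac{\eta_t^3\Lambda^2}{R^5}.
$$
For large $C_2$, the last term is at most half of the first.

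Put $X=\eta_t\Lambda/R^2$ and $Q_t=1+\|m_t\|/\Lambda$. Since $\|p_t\|\le RQ_t$, the right-hand side is at least
$$
\frac{X^2}{10}-C\Lambda Q_tX\ge\frac{X^2}{20}-C\Lambda^2Q_t^2 .
$$
If $\|p_t\|\le2/\sigma_*\le\Lambda$, then $R^2\le2\Lambda^2Q_t^2$. In that case
$$
\eta_t=\frac{XR^2}{\Lambda}\le2\Lambda Q_t^2X\le\frac{X^2}{20}+20\Lambda^2Q_t^4 .
$$
Hence, in all cases,
$$
\eta_t\mathbf 1\{\|p_t\|\le2/\sigma_*\}\le\mathbb E_t\phi(\tilde Y_{t+1})-\phi(Y_t)+C\Lambda^2Q_t^4 .
$$

*Step 4: summation.* The function $\phi$ is $(C/\Lambda)$-Lipschitz. By (4.4) and (4.5), the expectation in the lemma is at most
$$
1+\frac{CT}{\sigma_*^2}+\frac C\Lambda\,\mathbb E\Big[\max_{t\le T+1}\|m_t\|\ \sum_{t=1}^T\log r_t\Big].
$$
By (2.6), $1/a_{t+2}\le1/a_{t+1}+2$. Thus $\sum_t\log r_t=\frac12\log(a_2/a_{T+2})\le\frac12\log(1+2T)$. By (4.4), the expected maximum is at most $CT^{1/4}/\sigma_*$. The last term is therefore at most $CT^{1/4}\log(1+2T)\le CT^{1/3}$. ∎

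### 4.3. Overall oracle complexity

Every inner step uses at least one oracle call, so it suffices to count inner steps.

**Theorem 4.4** (Lower bounds). *Let $\epsilon>0$ be small enough. There is an instance (3.3), depending only on $\epsilon$, with the following property. With probability at least $9/10$, none of the points generated in the first $c_1\epsilon^{-\beta}$ inner steps of an admissible method is $\epsilon$-stationary, where*

*(a) $\beta=21/4$ for RStorm with a fixed $b$, $T_k=2^k$ and $\sigma_k=2^{2k/7}$;*

*(b) $\beta=9/2$ for RStorm with a fixed $b$ and any admissible $T_k,\sigma_k$;*

*(c) $\beta=4$ for every penalty-coupled method, including RStorm with any sequence $b_k$;*

*(d) $\beta=3$ for every admissible method.*

*There is also one instance, independent of $\epsilon$, for which these statements hold with $c_1\epsilon^{-\beta}/\log^6(1/\epsilon)$ steps. The constant $c_1>0$ and the threshold for $\epsilon$ depend only on $q$ and, in (a) and (b), on $b$ and $G$.*

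*Proof.* Let $j$ be the largest integer with $c_0\lambda_j>\epsilon$, so that $\lambda_j\asymp\epsilon$.

For the fixed instance, take $n_i=16+\lfloor4^i/i^2\rfloor$ for all $i\ge3$. Then $\sum_in_i4^{-i}<1$. For the instance depending on $\epsilon$, change $n_j$ to $4^j$. In both cases put
$$
\sigma_*=\frac{(1-1/q)\,n_j\lambda_j}{4C_1}\le\frac1{\lambda_j}.
$$
The instance depending on $\epsilon$ has $n_j\asymp\epsilon^{-2}$ and $\sigma_*\asymp\epsilon^{-1}$. For the fixed instance, both quantities are smaller by a factor of order $\log^2(1/\epsilon)$.

Fix a budget of $N$ inner steps. Let $W$ be the sum of $\eta_t\theta_j(p_t,v_t)$ over those of the $N$ steps that have $\sigma_k\ge\sigma_*$.

Suppose that one of the generated points is $\epsilon$-stationary. By Lemma 3.4, it has $\tau\ge s_{j+1}$. By (4.2), the path to it enters $I_j$ within the first cell. So the steps of this path that start in $I_j$ advance at least $n_j-1$ cells.

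The penalties below $\sigma_*$ sum to at most $\sigma_*/(1-1/q)$. By Lemma 4.2(b), the corresponding outer iterations account for at most $n_j/4$ cells. By Lemma 4.2(a), the later ones account for at most $2+6W$ cells. Since $n_j\ge16$, we conclude that $W\ge n_j/12$.

By Markov's inequality, it remains to show that $\mathbb EW\le n_j/120$.

*Part (d).* We have $W\le N/\sigma_*$. So $N$ may be a small multiple of $n_j\sigma_*$.

*Part (c).* A step with $\sigma_k>\sigma_*^2$ contributes at most $\sigma_*^{-2}$. Only $\mathcal O(\log\sigma_*)$ outer iterations have $\sigma_*\le\sigma_k\le\sigma_*^2$. Lemma 4.3 applies to them, because $\theta_j=0$ unless $\|p_t\|\le2\lambda_j\le2/\sigma_*$. Hence
$$
\mathbb EW\le C\big(N\sigma_*^{-2}+N^{1/3}\log\sigma_*\big).
$$
For $N=\mathcal O(\epsilon^{-4})$, the second term is $o(n_j)$. So $N$ may be a small multiple of $n_j\sigma_*^2$.

*Parts (a) and (b).* The sample $\xi_t$ is symmetric, has norm one, and is independent of $x_t$. So $G_t\ge1$ with conditional probability at least $\frac12$. Thus $\sum_{i\le t}G_i^2$ stochastically dominates a binomial variable $Z_t$ with parameters $(t,\frac12)$.

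We have $w\ge2G^2\ge1$ and $\mathbb E(1+Z_t)^{-1}\le2/(t+1)$. By Jensen's inequality,
$$
\mathbb E\eta_t\le\kappa\Big(\frac2{t+1}\Big)^{1/3}\le\frac{C}{\sigma_kt^{1/3}} .
$$
Outer iteration $k$ therefore contributes at most $C\min\{T_k,N\}^{2/3}/\sigma_k$ to $\mathbb EW$.

In (b), summing over $\sigma_k\ge\sigma_*$ gives $\mathbb EW\le CN^{2/3}/\sigma_*$. So $N$ may be a small multiple of $(n_j\sigma_*)^{3/2}$.

In (a), only outer iterations with $2^k\le N$ are started. Thus $\mathbb EW\le C\sum_{2^k\le N}2^{8k/21}\le CN^{8/21}$. So $N$ may be a small multiple of $n_j^{21/8}$.

Substituting the orders of $n_j$ and $\sigma_*$ completes the proof. ∎

Parts (a) and (b) contradict both assertions of the $\tilde{\mathcal O}(\epsilon^{-3.5})$ theorem in [5, Section 4.3]. Since one fixed instance suffices, no problem-dependent constant can restore that theorem. By (c), letting $b$ depend on $k$ or $\epsilon$ cannot restore it either.

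## 5. Matching upper bounds

We return to a general instance of (1.1).

**Assumption 5.1.**

1. The multipliers are bounded, the sample gradients are unbiased, and $\|\operatorname{grad}\psi_k(x,\xi)\|\le G$.
2. The transport is linear and nonexpansive. For $x'=\mathcal R_x(\zeta)$,
$$\|\operatorname{grad}f(x',\xi)-\mathcal T_x^{x'}\operatorname{grad}f(x,\xi)\|\le\ell\|\zeta\|.$$
3. We have $L_k\asymp\sigma_k$ and $\psi_k(\mathcal R_x(\zeta))\le\psi_k(x)+\langle\operatorname{grad}\psi_k(x),\zeta\rangle+\frac{L_k}2\|\zeta\|^2$.

The damped update of [5] and the classical update both keep the multipliers bounded. The instances of Section 3 satisfy the remaining conditions with absolute constants.

The penalty term in (2.2) is $\ell_h\|\mathcal A\|$-Lipschitz. So $\max_{\mathcal M}\psi_k-\min_{\mathcal M}\psi_k\le\Delta$ for a constant $\Delta$ independent of $k$.

### 5.1. Subproblem solver

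The next lemma replaces the inner estimate of [5]. It keeps the constant $\ell$ of the noise separate from the constant $L=L_k$ of the subproblem. The proof is in Appendix A.

**Lemma 5.2.** *Suppose that Assumption 5.1 holds, and that (2.4) is used with (2.7) and $c\ge10\ell^2$. Then a uniformly chosen $\hat x\in\{x_1,\dots,x_T\}$ satisfies*
$$
\mathbb E\|\operatorname{grad}\psi_k(\hat x)\|^2\le\frac{(w+TG^2)^{1/3}}{\kappa T}\Big(2\Delta+\frac{4\,\mathbb E\|e_1\|^2}{c\eta_0}+10c\kappa^3\log\Big(1+\frac{TG^2}w\Big)\Big).\tag{5.1}
$$

### 5.2. Overall oracle complexity

**Theorem 5.3** (Upper bounds). *Suppose that Assumption 5.1 holds, $T_k=2^k$, and $x^{k+1}$ is a uniformly chosen inner iterate. An outer iterate with $\mathbb E\operatorname{res}(x^{k+1})\le\epsilon$ is obtained within the following numbers of oracle calls:*

*(a) $\mathcal O(\epsilon^{-21/4})$, with (2.5), a fixed $b$ and $\sigma_k=2^{2k/7}$;*

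*(b) $\mathcal O(\epsilon^{-9/2})$, with (2.5), a fixed $b$ and $\sigma_k=2^{2k/9}$;*

*(c) $\mathcal O(\epsilon^{-4}\log^2(1/\epsilon))$, with (2.5), $\sigma_k=2^{k/4}$ and $b_k=\sigma_k^{1/3}$;*

*(d) $\mathcal O(\epsilon^{-3})$, with $\sigma_k=2^{k/3}$, with $d_1$ averaged over $\lceil\sigma_k\rceil$ samples, and with (2.5) replaced by*
$$
\kappa=1,\qquad c=10\ell^2+G^2,\qquad w=\max\{(4L_k)^3,\ 2G^2,\ c^{3/2}\}.
$$

*Proof.* Let $y$ attain the minimum in (2.2) at $x=x^{k+1}$, and put $z=z^k-\sigma_k(\mathcal Ax-y)$. Then $-z\in\partial h(y)$ and $\|\mathcal Ax-y\|\le(\|z^k\|+\ell_h)/\sigma_k$. The first residual in (2.1) equals $\|\operatorname{grad}\psi_k(x)\|$. Thus
$$
\mathbb E\operatorname{res}(x^{k+1})\le\big(\mathbb E\|\operatorname{grad}\psi_k(x^{k+1})\|^2\big)^{1/2}+C/\sigma_k .\tag{5.2}
$$
Write $T=2^k$ and $\sigma=\sigma_k$. The total cost up to this point is $\mathcal O(T)$. In all four cases, Lemma 5.2 applies for large $k$.

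In (a) and (b), we have $\kappa\asymp1/\sigma$, $w\asymp1$, $c\eta_0\ge L_k$ and $c\kappa^3\asymp1/\sigma$. The bracket in (5.1) is bounded. So (5.2) is at most $C(\sigma^{1/2}T^{-1/3}+\sigma^{-1})$. This is $\mathcal O(T^{-4/21})$ in (a) and $\mathcal O(T^{-2/9})$ in (b).

In (c), we have $\kappa\asymp\sigma^{-2/3}$, $w\asymp\sigma$, $c\eta_0\ge L_k$ and $c\kappa^3\asymp1$. The bracket is $\mathcal O(\log T)$, and (5.2) is $\mathcal O(T^{-1/4}\sqrt{\log T})$.

In (d), we have $w\asymp T$, $\eta_0\asymp1/\sigma$ and $\mathbb E\|e_1\|^2\le G^2/\sigma$. The bracket is bounded, and (5.2) is $\mathcal O(T^{-1/3})$.

Solving for $T$ gives the four bounds. ∎

On the instances of Section 3, with $L_k\ge\sigma_k$, these four methods belong to the corresponding classes of Theorem 4.4. Hence all four exponents are sharp.

## 6. Conclusions

StoManIAL does not have complexity $\tilde{\mathcal O}(\epsilon^{-3.5})$. With geometrically growing penalties, its exponent is $21/4$ for the proposed fixed-length schedule, $9/2$ for the best schedule, and $4$ when the free parameter of RStorm is also tuned. Better multiplier updates change none of these. A momentum constant independent of the penalty, together with an initial minibatch, gives the exponent $3$, and no admissible method does better.

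Our instances have Lipschitz gradients but no higher smoothness. The results leave open whether the method is faster on structured problems such as sparse PCA.

## Appendix A. Proof of Lemma 5.2

We use the potential function of [4]. Let $n(x,\xi)=\operatorname{grad}f(x,\xi)-\operatorname{grad}f(x)$. Write $a=a_{t+1}$, $\xi=\xi_{t+1}$ and $\mathcal T=\mathcal T_{x_t}^{x_{t+1}}$.

The penalty term does not depend on the sample, so it cancels from the error in (2.3):
$$
e_{t+1}=(1-a)\mathcal Te_t+a\,n(x_{t+1},\xi)+(1-a)\big(n(x_{t+1},\xi)-\mathcal Tn(x_t,\xi)\big).
$$
The last two terms have conditional mean zero. Bounding their variances by second moments gives
$$
\mathbb E_t\|e_{t+1}\|^2\le(1-a)\|e_t\|^2+2a^2\,\mathbb E_tG_{t+1}^2+2\ell^2\eta_t^2\|d_t\|^2.\tag{A.1}
$$

By Lemma 2.2,
$$
\frac1{\eta_t}-\frac1{\eta_{t-1}}\le\frac7{12}c\eta_{t-1}\le0.7\,c\eta_t
$$
and
$$
\sum_{t=1}^T\eta_t^3G_{t+1}^2\le\frac32\sum_{t=1}^T\eta_{t+1}^3G_{t+1}^2\le\frac32\kappa^3H,\qquad H:=\log\Big(1+\frac{TG^2}w\Big).
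$$
Divide (A.1) by $\eta_t$, subtract $\|e_t\|^2/\eta_{t-1}$, and sum over $t\le T$. This yields
$$
0.3\,c\,\mathbb E\sum_t\eta_t\|e_t\|^2\le\frac{\mathbb E\|e_1\|^2}{\eta_0}+3c^2\kappa^3H+2\ell^2\,\mathbb E\sum_t\eta_t\|d_t\|^2.\tag{A.2}
$$

Assumption 5.1(3) and $L\eta_t\le\frac14$ give
$$
\psi_k(x_{t+1})\le\psi_k(x_t)-\frac{\eta_t}2\|\operatorname{grad}\psi_k(x_t)\|^2+\frac{\eta_t}2\|e_t\|^2-\frac{3\eta_t}8\|d_t\|^2 .
$$
We sum this inequality and insert (A.2). Since $2\ell^2/(0.3c)\le\frac23<\frac34$, the terms in $\|d_t\|^2$ can be dropped. Hence
$$
\mathbb E\sum_{t=1}^T\eta_t\|\operatorname{grad}\psi_k(x_t)\|^2\le2\Delta+\frac{4\,\mathbb E\|e_1\|^2}{c\eta_0}+10c\kappa^3H .
$$
Finally, $\eta_t\ge\kappa(w+TG^2)^{-1/3}$ for $t\le T$, which gives (5.1). ∎
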